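# Density estimation under log-loss and misspecification: Gaussian and log-concave models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of estimating a density from $n$ iid samples so that its Kullback–Leibler divergence from the true distribution is almost as small as that of the best member of a given class. Nothing is assumed about the true distribution. We study two classes on $\mathbb R^d$: all Gaussian densities, with unrestricted mean and covariance, and all log-concave densities. As far as we know, it was open whether the minimax excess risk is finite for either class, even for $d=1$. For Gaussians we show that it equals $(1+o(1))\frac{d(d+3)}{4n}$ whenever $n/d^2\to\infty$, which is also the well-specified value. For log-concave densities it is of order $n^{-4/5}$ when $d=1$ and $n^{-2/(d+1)}$ when $d\ge2$, up to a factor $\ln n$ for $d=2,3$. Every proper estimator has infinite worst-case excess risk. So does the Student predictive density, even after a heavy-tailed component is mixed in. Our estimators add further components, each fitted with one observation deleted.

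## 1 Introduction

We study the quantity
$$\inf_{q}\ \sup_{P}\ \Big\{\mathbb E_{X^n\sim P^{\otimes n}}\,D\big(P\,\|\,q(\cdot|X^n)\big)-\inf_{f\in\mathcal F}D(P\|f)\Big\},$$
where $\mathcal F$ is a class of densities and $q$ is an estimator. If $P$ is restricted to $\mathcal F$ (the well-specified case), this is classical density estimation. If $P$ is arbitrary (the misspecified, or agnostic, case), the known bounds need the scale of the densities in $\mathcal F$ to be fixed or bounded in advance. The basic models of continuous data are invariant under all affine maps and have no such scale. We show that for two of these models misspecification nevertheless costs almost nothing.

**Notation.** Logarithms are natural, $D$ is the Kullback–Leibler (KL) divergence, and $D(P\|\mathcal F)=\inf_{f\in\mathcal F}D(P\|f)$. Throughout,
$$N=n+1,\qquad k=d+1 .$$
The Euclidean norm is $|\cdot|$, and $x_{-i}$ is the sample $x_1,\dots,x_N$ without $x_i$. Points are in *general position* if any $k$ of them are affinely independent. A distribution is *isotropic* if it has mean zero and identity covariance. Unnamed constants $c,C$, and those hidden in $\asymp$ and $\lesssim$, may depend on $d$.

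### 1.1 Defining the risk under misspecification

An estimator is a measurable function $q(x|x^n)\ge0$ that integrates to one over $x\in\mathbb R^d$. Its output need not belong to $\mathcal F$.

**Definition.** For a class $\mathcal F$ of Lebesgue densities on $\mathbb R^d$, let
$$R_n(\mathcal F)=\inf_q\ \sup_{P:\,D(P\|\mathcal F)<\infty}\Big\{\mathbb E\,D\big(P\|q(\cdot|X^n)\big)-D(P\|\mathcal F)\Big\}.$$
The well-specified risk $R_n^\circ(\mathcal F)\le R_n(\mathcal F)$ is defined in the same way, with the supremum taken over $P\in\mathcal F$.

The condition $D(P\|\mathcal F)<\infty$ only avoids $\infty-\infty$. An upper bound $\delta$ on the supremum is an oracle inequality $\mathbb E D(P\|q)\le D(P\|\mathcal F)+\delta$, with leading constant one, for every $P$.

Our first result concerns the class $\mathcal G_d$ of all nondegenerate Gaussian densities.

**Theorem 1.** *Let $\varepsilon=k(k+\ln N)/N$ and suppose that $\varepsilon\le 1/200$. Then*
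$$\frac{d(d+3)}{4n}-\frac{(d+2)^3}{4n^2}\ \le\ R_n^\circ(\mathcal G_d)\ \le\ R_n(\mathcal G_d)\ \le\ \frac{d(d+3)}{4n}+50\,\varepsilon^{3/2}.$$
*The upper bound is attained by an explicit affine-equivariant mixture of $n+2$ Student densities.*

The hypothesis holds once $n$ exceeds an absolute constant times $d^2$. Both error terms are $o(d^2/n)$ as $n/d^2\to\infty$, uniformly in $d$. So the two risks agree to first order throughout the range in which they tend to zero.

Our second result concerns the nonparametric class $\mathcal L_d$ of all log-concave densities.

**Theorem 2.** *For every $d$ and all $n\ge n_0(d)$,*
$$R_n(\mathcal L_1)\asymp n^{-4/5},\qquad R_n(\mathcal L_d)\asymp n^{-2/(d+1)}\quad(d\ge4),$$
*and $n^{-2/(d+1)}\lesssim R_n(\mathcal L_d)\lesssim n^{-2/(d+1)}\ln n$ for $d=2,3$. The same bounds hold for $R_n^\circ(\mathcal L_d)$.*

These rates are known for the weaker squared Hellinger loss when $P$ itself is log-concave. Here they hold in KL divergence and for every $P$.

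Theorem 2 rests on a general reduction. Recall that the individual-sequence regret of a class $\mathcal H$ is the logarithm of its Shtarkov integral [Sht87]:
$$\mathrm{Sh}_N(\mathcal H)=\ln\int\sup_{f\in\mathcal H}\prod_{i=1}^Nf(x_i)\,dx^N .$$
The standard online-to-batch bound is $R_n(\mathcal F)\le \mathrm{Sh}_N(\mathcal F)/N$. It is vacuous here, because the integral diverges for every translation-invariant class. For $\eta\in(0,1)$, let $\mathcal F^\eta$ consist of the $f\in\mathcal F$ whose mean has norm at most $1$ and whose covariance has all eigenvalues in $[1-\eta,1+\eta]$.

**Theorem 3.** *Let $\mathcal F\subset\mathcal L_d$ be nonempty and closed under invertible affine maps. For $n\ge n_0(d,\eta)$,*
$$R_n(\mathcal F)\le\frac{\mathrm{Sh}_N(\mathcal F^\eta)+C\ln N}{N}.$$

In words, not knowing the location and shape of the best density adds only $O(\ln n/n)$ to the bound. This is so even though the sample cannot estimate them uniformly in $P$.

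**Structure of the paper.** Section 1.2 gives motivation and reviews earlier work. Section 2 proves the upper bound in Theorem 1 and explains why simpler estimators fail. The appendices contain the remaining proofs and some open questions.

### 1.2 Motivation and literature

**Motivation.** The difference $D(P\|q)-D(P\|f)$ is the difference between the expected log-losses of $q$ and $f$ on a fresh observation. Thus $R_n(\mathcal G_d)$ measures how many samples it takes to predict, or to compress, as well as someone who knows the true mean and covariance and uses the corresponding Gaussian.

The leading constant one matters. A useful model is often at a constant distance from the truth. A guarantee of the form $C\cdot D(P\|\mathcal F)+o(1)$ with $C>1$ then does not even say that the estimator approaches the performance of the model.

Finally, finite-sample guarantees for fitting a covariance matrix usually assume bounded kurtosis or a similar moment ratio. Such an assumption cannot be checked from data. Our results show that prediction does not need it.

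**Literature.** Grünwald and Kotłowski [GK11] posed the problem of bounding the non-cumulative log-loss risk at the rate $1/n$. The closest work to Theorem 1 is that of Mourtada and Gaïffas [MG22], who obtained such bounds under misspecification for several models. These include the Gaussian location and linear models with *known* covariance. Their estimator is undefined when the covariance is unknown (Section 2.1).

Feder and Polyanskiy [FP21] showed that the misspecified and well-specified *cumulative* regrets agree up to $o(1)$ in the Gaussian location model with a compact parameter set. Two steps of our proof use techniques from that paper: mixing in a heavy-tailed component, and cancelling a distribution-dependent term against the gap between the empirical and population oracles. Vituri and Feder [VF26] obtain the well-specified leading term for smooth parametric models in a constrained batch setting, as an asymptotic statement under regularity conditions. Reductions to sequential prediction [Bar87, YB99, HZC23] need a class of finite regret. For well-specified location and scale families, see [LB04]. Robust estimators in Hellinger or total variation distance [BBS17, ABH+20] do handle unbounded classes, but they have a leading constant larger than one and do not control KL divergence.

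For log-concave densities, Kim and Samworth [KS16] proved the well-specified Hellinger lower bounds. They also showed that maximum likelihood attains them for $d\le3$, up to logarithms when $d=2,3$. Kur, Dagan and Rakhlin [KDR19] did the same for $d\ge4$, up to a logarithm. Under misspecification, maximum likelihood converges to the log-concave projection of $P$ [DSS11]. The rates of Barber and Samworth [BS21] for this convergence are slower than those in Theorem 2 and depend on moments of $P$.

We also use several standard tools. Leave-one-out analysis with leverage scores follows [FW02, MG22], and maximum-volume coordinates appear in [AK08]. Chaining under the Shtarkov distribution is from [CL01], and its square-root form is close to [JPR25]. Replacing $f$ by its average with the true density is a classical device [vdG00]. The reduction to convex level sets follows [KDR19].

## 2 Proof of Theorem 1

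The lower bound is a routine Bayes calculation, given in Appendix B. For the upper bound we start from the leave-one-out identity (Appendix A). If $q$ is symmetric in the training points and $D(P\|f)<\infty$, then
$$\mathbb E\,D\big(P\|q(\cdot|X^n)\big)-D(P\|f)=\frac1N\,\mathbb E\sum_{i=1}^N\ln\frac{f(X_i)}{q(X_i|X_{-i})}.\tag{1}$$
We first compare $q$, for every sample, with the Gaussian fitted to all $N$ points. This leaves a term that depends on the empirical kurtosis. We then show that, on average, the fitted Gaussian overfits by essentially the same amount.

**The estimator.** Write $z=(1,x)\in\mathbb R^k$. For a set $A$ of $m\ge k$ points in general position, let $S_A=\sum_{x\in A}zz^\top$. If $\bar x$ and $\hat\Sigma$ are the mean and covariance of the uniform distribution on $A$, the Schur complement formula gives
$$\det(S_A/m)=\det\hat\Sigma,\qquad m\,z^\top S_A^{-1}z=1+(x-\bar x)^\top\hat\Sigma^{-1}(x-\bar x).\tag{2}$$
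Define a Cauchy density and, for $|A|=n$, a Student density:
$$r(x|A)=\frac{c_r}{\sqrt{\det S_A}}\,(z^\top S_A^{-1}z)^{-k/2},\qquad s(x|A)=\frac{c_s}{\sqrt{\det S_A}}\,(1+z^\top S_A^{-1}z)^{-(N+1)/2}.$$
By (2) and the formula $\int(1+|y|^2)^{-a}dy=\pi^{d/2}\Gamma(a-d/2)/\Gamma(a)$, the normalizing constants are
$$c_r=\pi^{-k/2}\Gamma(k/2),\qquad c_s=\sqrt n\,\Big(\frac Nn\Big)^{\frac{N+1-d}2}\pi^{-d/2}\,\frac{\Gamma(\frac{N+1}2)}{\Gamma(\frac{N+1-d}2)}.$$
Given the training set $A$, our estimator is
$$q(x|A)=\Big(1-\frac2{N^2}\Big)s(x|A)+\frac1{N^2}\,r(x|A)+\frac1{nN^2}\sum_{x'\in A}r\big(x\,|\,A\setminus\{x'\}\big).\tag{3}$$

**A bound for every sample.** Fix $x_1,\dots,x_N$ in general position and put
$$S=\sum_iz_iz_i^\top,\qquad h_i=z_i^\top S^{-1}z_i,\qquad u_i=Nh_i,\qquad g_i=-\ln(1-h_i).$$
Then $0<h_i<1$ and $\sum_i h_i=k$. By (2), the maximum likelihood Gaussian $\hat\phi$ of these points satisfies
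$$\ln\hat\phi(x_i)=\tfrac12-\tfrac d2\ln2\pi+\tfrac k2\ln N-\tfrac12\ln\det S-\tfrac12u_i .\tag{4}$$
Let $\psi(h)=-\ln(1-h)-h\ge0$ for $h<1$. On $[0,1)$ we have $\frac{h^2}2\le\psi(h)\le\frac{h^2}{2(1-h)}$. Finally, set
$$L=k+\ln N,\qquad B=16L,\qquad K=\frac1N\sum_iu_i^2\,1\{u_i\le B\},\qquad\beta=\frac{d^2+2d-1}{4N}+\frac{k^3}{N^2}.$$
The hypothesis of the theorem reads $N\ge200kL$. Note that $K\le Bk=16\varepsilon N$.

**Lemma 4.** *Let $\rho_i=\ln\big(\hat\phi(x_i)/q(x_i|x_{-i})\big)$. Then*
$$\sum_i\rho_i\le N\beta+\frac{K}{4(1-B/N)}.$$

*Proof.* Each of the three terms in (3) gives a bound on $\rho_i$. The matrix $S_{-i}=S-z_iz_i^\top$ satisfies $\det S_{-i}=(1-h_i)\det S$ and $z_i^\top S_{-i}^{-1}z_i=h_i/(1-h_i)$. Hence
$$\ln s(x_i|x_{-i})=\ln c_s-\tfrac12\ln\det S-\tfrac N2g_i,\tag{5}$$
$$\ln r(x_i|x_{-i})=\ln c_r-\tfrac12\ln\det S-\tfrac k2\ln h_i-\tfrac d2g_i.\tag{6}$$
Lemma 6 in Appendix B bounds the constants that arise when these are subtracted from (4). From (5) we get
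$$\rho_i\le\beta+\tfrac N2\psi(h_i).\tag{7}$$
From (6) and $\ln v\le v/2$ we get
$$\rho_i\le2\ln N+k+\tfrac k2\ln\tfrac{u_i}k-\tfrac12u_i+\tfrac d2g_i\ \le\ 2L-\tfrac14u_i+\tfrac k2g_i.\tag{8}$$

For the third bound, choose $j$ with $g_j=G:=\max_ig_i$, and let $h_i'=z_i^\top S_{-j}^{-1}z_i$ for $i\ne j$. These numbers sum to $k$. So at least $N-1-N/4\ge N/2$ of them satisfy $h_i'\le4k/N\le1/2$. For such $i$, apply (6) to the sample without $x_j$, whose matrix has determinant $e^{-G}\det S$. The corresponding component of (3) has weight at least $N^{-3}$, so
$$\rho_i\le3\ln N+k+\tfrac k2\ln4+\tfrac d2\ln2-\tfrac12G\ \le\ 3L-\tfrac12G\qquad\text{for at least }N/2\text{ indices }i.\tag{9}$$

Observe that $h_i\le1/2$ implies $\frac k2g_i\le kh_i\le u_i/8$. We now distinguish two cases.

Suppose first that $G\le N/(8k)$. If $h_i>1/2$, then $\frac k2g_i\le N/16\le u_i/8$ as well. So (8) gives $\rho_i\le2L-u_i/8$ for all $i$, and this is negative when $u_i>B$. Summing (7) over the indices with $u_i\le B$ proves the lemma in this case.

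Suppose next that $G>N/(8k)$, so that $G>25L$. By (8), $\rho_i\le2L$ when $h_i\le1/2$. Fewer than $2k$ indices have $h_i>1/2$, and for those $\rho_i\le2L+kG/2$. Using (9) wherever it applies, together with $k^2\le N/8$, we find
$$\sum_i\rho_i\le3LN+k^2G-\tfrac14NG\le3LN-\tfrac18NG<0.\qquad\square$$

**The overfit of the empirical oracle.** Now let $D(P\|\mathcal G_d)<\infty$. Then $P$ has a density and a finite, nonsingular covariance (Appendix A). Since (3) is affine equivariant, we may assume that $P$ is isotropic. The best Gaussian $\phi^*$ is then the standard one, and $\mathbb E\,zz^\top=I_k$. Define
$$W=\sum_{i=1}^N\ln\frac{\hat\phi(X_i)}{\phi^*(X_i)}=\frac N2\Big(\operatorname{tr}\frac SN-k-\ln\det\frac SN\Big)=\frac N2\sum_{l=1}^k\psi(1-\lambda_l),$$
where the $\lambda_l$ are the eigenvalues of $S/N$. Let $\sigma$ be the smallest of them. The top left entry of $S/N$ equals $1$, so $0<\sigma\le1$ and
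$$W\ge\tfrac N4(1-\sigma)^2.\tag{10}$$

**Lemma 5.** $\displaystyle\ \mathbb EW\ge\frac N{4(N+1)}\,\mathbb E[\sigma^2K]-\frac k4 .$

*Proof.* We may assume $\mathbb EW<\infty$. Extend the sample to an infinite iid sequence. For $m\ge N$, let
$$S_m=\sum_{i\le m}z_iz_i^\top,\qquad a_m=\mathbb E\ln\det(S_m/m),\qquad h^{(m)}=z_1^\top S_m^{-1}z_1 .$$
Then $\mathbb EW=-\frac N2a_N$. Jensen's inequality gives $a_m\le0$, and $S_m\succeq S$ gives $a_m>-\infty$. By symmetry, $\mathbb Eh^{(m)}=k/m$ and, for $m>N$,
$$a_m-a_{m-1}=-\mathbb E\ln(1-h^{(m)})+k\ln(1-\tfrac1m)=\mathbb E\psi(h^{(m)})-k\psi(\tfrac1m).$$
Sum over $m>N$, using $a_m\le0$ and $\sum_{m>N}\psi(1/m)\le\sum_{m>N}\frac1{2m(m-1)}=\frac1{2N}$. This gives
$$\mathbb EW\ge\frac N4\sum_{m>N}\mathbb E\big[(h^{(m)})^2\big]-\frac k4 .$$

The map $M\mapsto z_1^\top M^{-1}z_1$ is convex and decreasing on positive definite matrices. Also $I\preceq S/(N\sigma)$, so
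$$\mathbb E[S_m|X^N]=S+(m-N)I\preceq\frac m{N\sigma}S .$$
Therefore $\mathbb E[h^{(m)}|X^N]\ge\sigma u_1/m$. By Jensen's inequality and symmetry,
$$\mathbb E[(h^{(m)})^2]\ge m^{-2}\,\mathbb E[\sigma^2u_1^2]\ge m^{-2}\,\mathbb E[\sigma^2K].$$
It remains to use $\sum_{m>N}m^{-2}\ge1/(N+1)$. $\square$

**Conclusion of the proof.** Let $\mathcal E=\mathbb ED(P\|q)-D(P\|\phi^*)$. By (1) and Lemma 4,
$$N\mathcal E\le N\beta+\frac{\mathbb EK}{4(1-B/N)}-\mathbb EW .$$
Put $\alpha=4\sqrt\varepsilon<1$, so that $K\le\alpha^2N$. Bound $(1-\alpha)\mathbb EW$ by Lemma 5 and $\alpha\mathbb EW$ by (10):
$$4N\mathcal E\le4N\beta+k+\mathbb E\Big[K\Big(\frac1{1-B/N}-\frac{(1-\alpha)N\sigma^2}{N+1}\Big)-\alpha N(1-\sigma)^2\Big].$$
The factor multiplying $K$ is at most $\frac{2B+1}N+\alpha+2(1-\sigma)$, and $\frac{2B+1}N\le17\varepsilon\le\alpha$. So the expression in square brackets is at most
$$2\alpha^3N+\alpha N\big(2\alpha(1-\sigma)-(1-\sigma)^2\big)\le3\alpha^3N=192\,\varepsilon^{3/2}N .$$
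Finally, $4N\beta+k=d(d+3)+4k^3/N$ and $k^3/N^2\le\varepsilon^{3/2}$. Hence $\mathcal E\le\frac{d(d+3)}{4N}+49\,\varepsilon^{3/2}$. $\square$

### 2.1 Discussion

**Failure of proper estimators.** Let $P_T=\frac12\mathcal N(0,I)+\frac12\mathcal N(0,T^2I)$, so that $D(P_T\|\mathcal G_d)=O(\ln T)$. With probability $2^{-n}$, all training points come from the first component. On that event the law of the estimate does not depend on $T$. Every log-concave $f$ has exponential tails, so $\liminf_{T\to\infty}D(P_T\|f)/T>0$. By Fatou's lemma, any estimator with log-concave output has infinite worst-case excess risk, against both $\mathcal G_d$ and $\mathcal L_d$.

**Failure of the sample minmax predictor.** The estimator of [MG22] is proportional to the density at $x$ of the Gaussian fitted to $x_1,\dots,x_n,x$. By (4), this function decays only like $1/|x|$. It cannot be normalized.

**A heavy tail is not enough.** Drop the last sum in (3) and consider any mixture of $s$ and $r$. Such a mixture is at most a constant times $r$. Let
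$$P=\tfrac13\,\mathcal N\big(0,\operatorname{diag}(1,\dots,1,\delta^2)\big)+\tfrac23\,\mathcal N(0,I),$$
call the two components thin and wide, and let $\delta\to0$ with $n\ge k$ fixed. The log-loss of the best Gaussian stays bounded.

Condition on the component labels. If some training point is wide, then $\mathbb E\ln r\le O(1)$. Indeed, $z^\top S_A^{-1}z\ge1/n$, and Cauchy–Binet gives $\det S_A\ge(\xi Z+\zeta)^2$. Here $Z$ is the last coordinate of that point, $(\xi,\zeta)$ is independent of $Z$, and $\xi$ is a minor that does not involve $\delta$.

If all training points are thin, rescale the last coordinate by $1/\delta$. Then $\mathbb E\ln r=\ln\frac1\delta+O(1)$ at a thin test point, and $\mathbb E\ln r\le-d\ln\frac1\delta+O(1)$ at a wide one. The excess risk is therefore at least $3^{-n-1}(2d-1)\ln\frac1\delta-O(1)$, which is unbounded.

**The role of the deleted-point components.** These components do not reduce the loss on the bad event in the last example. They produce a gain on a different event, on which exactly one training point is wide and the test point is thin. Exchangeability makes that event $n$ times as likely as the bad one. This is the second case in the proof of Lemma 4.

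## Appendix A. Technical remarks on the definitions

Suppose $D(P\|f)<\infty$. Then $P$ has a Lebesgue density $p$, so samples are almost surely in general position. On other samples our estimators may be defined arbitrarily.

In the decomposition $\ln(f/q)=\ln(p/q)-\ln(p/f)$, the last term is integrable, and the negative part of $\ln(p/q)$ has expectation at most $1$. So every summand in (1) has an expectation in $(-\infty,\infty]$. Identity (1) now follows by exchangeability.

If $f$ is Gaussian, the variational formula for KL divergence gives $c\,\mathbb E_P|X|^2\le D(P\|f)+\ln\mathbb E_fe^{c|X|^2}$, which is finite for small $c>0$. So $P$ has a finite covariance, nonsingular because $P$ has a density.

We take each log-concave density to vanish outside the interior of its support. It is then lower semicontinuous, so the suprema in all Shtarkov integrals below are measurable.

## Appendix B. Technical results for Section 2

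Let $\Psi=\Gamma'/\Gamma$. We use the standard bounds $\Psi(x)\ge\ln(x-\frac12)$ and $\frac1x+\frac1{2x^2}\le\Psi'(x)\le\frac1{x-1}$ for $x>1$, and $\Gamma(x)\ge\sqrt{2\pi/x}\,(x/e)^x$ for $x>0$.

**Lemma 6.** *Under the hypothesis of Theorem 1,*
$$\tfrac12-\tfrac d2\ln2\pi+\tfrac k2\ln N-\ln c_s-\ln(1-2N^{-2})\le\beta,\qquad\tfrac12-\tfrac d2\ln2\pi-\ln c_r\le k-\tfrac k2\ln k .$$

*Proof.* The first left-hand side equals
$$\Big[\frac12-\frac{N-d}2\ln\frac N{N-1}\Big]+\Big[\frac d2\ln\frac N2-\int_{(N+1-d)/2}^{(N+1)/2}\Psi\Big]-\ln(1-2N^{-2}).$$
Since $\ln\frac N{N-1}\ge\frac1N+\frac1{2N^2}$, the first bracket is at most $\frac{2d-1}{4N}+\frac d{4N^2}$. The second is at most
$$-\int_0^{d/2}\ln(1-2v/N)\,dv\le\frac{d^2}{4N}+\frac{d^3}{6N^2}.$$
The last term is at most $3/N^2$, and $\frac{d^3}6+\frac d4+3\le k^3$.

The second left-hand side equals $\frac12+\frac12\ln2\pi-\frac k2\ln2-\ln\Gamma(k/2)$. By the bound on $\Gamma$, it is at most $\frac12(1+\ln\frac k2)+\frac k2-\frac k2\ln k$, and $1+\ln\frac k2\le\frac k2$. $\square$

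**Proof of the lower bound in Theorem 1.** Take the conjugate prior under which $\Sigma^{-1}$ is Wishart with $d+1$ degrees of freedom and $\mu|\Sigma\sim\mathcal N(0,\Sigma)$. Its Bayes risk is the mutual information $I(\mu,\Sigma;X_{n+1}|X^n)$, and this is a lower bound on $R_n^\circ(\mathcal G_d)$.

After an affine change of variables, the posterior makes $\Sigma^{-1}$ standard Wishart with $n+d+1$ degrees of freedom and $\mu|\Sigma\sim\mathcal N(0,\Sigma/(n+1))$. By the chain rule, the Bayes risk equals
$$\tfrac d2\ln\tfrac{n+2}{n+1}+I(\Sigma;Y),\qquad Y|\Sigma\sim\mathcal N(0,\Sigma).$$
Put $a=(n+d+2)/2$. The marginal density of $Y$ is proportional to $(1+|y|^2)^{-a}$, and
$$\mathbb E\ln(1+|Y|^2)=\Psi(a)-\Psi(a-\tfrac d2),\qquad\mathbb E\ln\det\Sigma^{-1}=d\ln2+\sum_{j=1}^d\Psi(a-\tfrac j2).$$
Subtracting the conditional differential entropy from the marginal one gives
$$I(\Sigma;Y)=\Big[a\int_{a-d/2}^a\Psi'-\frac d2\Big]-\Big[\int_{a-d/2}^a\Psi-\frac12\sum_{j=1}^d\Psi(a-\tfrac j2)\Big].$$
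For $x\le a$ we have $a\Psi'(x)\ge1+\frac{a-x}a+\frac1{2a}$, so the first bracket is at least $\frac{d^2+2d}{8a}$. The second is the error of a Riemann sum and is at most $\frac d8\Psi'(a-\frac d2)\le\frac d{4n}$. Since $\ln\frac{n+2}{n+1}\ge\frac1{n+d+2}$, the Bayes risk is at least
$$\frac{d^2+4d}{4(n+d+2)}-\frac d{4n}\ \ge\ \frac{d(d+3)}{4n}-\frac{d(d+2)(d+4)}{4n^2}.$$
Finally, $d(d+4)\le(d+2)^2$. $\square$

## Appendix C. Proof of Theorem 3

The idea is to let the sample choose a coordinate system that changes only if one of $k$ particular points is deleted. In these coordinates the relevant part of $\mathcal F$ has finite regret. The $k$ exceptional points are then handled as in Lemma 4.

We use the envelope bound of [KS16]: there are $a,b>0$, depending only on $d$ and $\eta$, such that
$$f(x)\le F(x):=e^{b-a|x|}\qquad\text{for all }f\in\mathcal L_d^\eta\text{ and all }x.\tag{11}$$

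**Lemma 7.** *Let $\mathcal H$ be a class of densities bounded by a finite, integrable function $\bar F$. There are conditional densities $p_t(\cdot|x^{t-1})\le\bar F$, for $t=1,\dots,N$, such that*
$$\prod_tp_t(x_t|x^{t-1})=e^{-\mathrm{Sh}_N(\mathcal H)}\sup_{f\in\mathcal H}\prod_tf(x_t)$$
*whenever the right side is positive.*

*Proof.* Let $V_t(x^t)=\int\sup_f\prod_{i\le N}f(x_i)\,dx_{t+1}\cdots dx_N$, which is finite. Set $p_t=V_t/V_{t-1}$, or any fixed member of $\mathcal H$ if $V_{t-1}=0$. Since $V_t\ge\prod_{i\le t}f(x_i)$ for each $f$, the product telescopes whenever the right side is positive.

Let $V'$ be defined like $V_t$, but with the factor $f(x_t)$ omitted. Then $V_t\le\bar F(x_t)V'$. Moving the integral over $x_t$ inside the supremum gives $V_{t-1}\ge V'$. Hence $p_t\le\bar F$. $\square$

Every $f\in\mathcal F$ can be written as $f(y)=|\det M|\,f_0(My+v)$ with $f_0\in\mathcal F$ isotropic. Let $\mathcal H$ consist of the uniform density on $[-1,1]^d$ and all $f\in\mathcal F$ that have such a representation with
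$$\|M\|_{\rm F}+|v|\le N^2,\qquad|\det M|\ge1/N,\tag{12}$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

**Lemma 8.** *The following hold for $N$ large enough.*

1. *If $y_1,\dots,y_N\in[-1,1]^d$ include $0,e_1,\dots,e_d$, then $\sup_{\mathcal F}\prod_if(y_i)\le\sup_{\mathcal H}\prod_if(y_i)$.*
2. *$\mathrm{Sh}_N(\mathcal H)\le\mathrm{Sh}_N(\mathcal F^\eta)+C\ln N$, and $\mathcal H$ has an integrable envelope bounded by $e^bN^{2d}$.*

*Proof.* (1) Put $R=\|M\|_{\rm F}+|v|$. We have $|\det M|\le R^d$ and
$$\sum_i|My_i+v|\ge|v|+\sum_{j\le d}|Me_j+v|\ge R/k .$$
By (11),
$$\frac1N\sum_i\ln f(y_i)\le b+\ln|\det M|-\frac{aR}{kN}.$$
If $|\det M|<1/N$, the right side is at most $b-\ln N$. If $R>N^2$, it is at most $b+d\ln R-a\sqrt R/k$. For large $N$, both are below $-d\ln2$, the value attained by the uniform density.

(2) The set (12) has a net of mesh $N^{-2d-2}$, in the norm $\|\cdot\|_{\rm F}+|\cdot|$, made of at most $N^C$ of its own points. Let $(M_0,v_0)$ be the net point closest to $(M,v)$. Since $\|M^{-1}\|\le\|M\|^{d-1}/|\det M|\le N^{2d-1}$, we have $M_0M^{-1}=I+E$ with $\|E\|\le N^{-3}$.

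If $Y\sim f$, then $Z=MY+v$ is isotropic and
$$M_0Y+v_0=(I+E)Z+(v_0-v-Ev).$$
For large $N$, the density of this vector lies in $\mathcal F^\eta$. So $\mathcal H$ is covered by one density and $N^C$ affine images of $\mathcal F^\eta$. The Shtarkov integral is affine invariant, subadditive over unions, and at least $1$. This gives the first claim. The second follows from the same cover, (11) and (12). $\square$

**Frames.** The *frame* of a point set $A$ in general position is the ordered tuple $(v_0,\dots,v_d)$ of its points that maximizes $|\det(v_1-v_0,\dots,v_d-v_0)|$, with ties broken lexicographically. Call the maximum $\Delta_A$, and let $T_A(y)=v_0+\sum_jy_j(v_j-v_0)$.

Deleting a point that is not in the frame leaves the frame unchanged. Moreover, replacing $v_j$ by $T_A(y)$ multiplies the absolute determinant by $|y_j|$. Therefore
$$\|T_A^{-1}(x)\|_\infty\le\Delta_{A'}/\Delta_A\qquad\text{whenever }A\subset A'\text{ and }x\in A'.\tag{13}$$

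**The estimator.** Let $p_t$ be given by Lemma 7 for the class $\mathcal H$. For a training set $A$ of $n$ points, choose $t$ uniformly from $\{1,\dots,N\}$, and let $y'_1,\dots,y'_n$ be a uniformly random ordering of $T_A^{-1}(A)$. Averaging over these choices, define
$$s(x|A)=\frac{\mathbb E\,p_t\big(T_A^{-1}(x)\,|\,y'_1,\dots,y'_{t-1}\big)}{\Delta_A}.$$
For any $A$, also define
$$r(x|A)=\frac{\max\{1,\|T_A^{-1}(x)\|_\infty\}^{-k}}{k2^d\,\Delta_A}.$$
Both are probability densities. The estimator is
$$q(x|A)=\Big(1-\frac2N\Big)s(x|A)+\frac1N\,r(x|A)+\frac1{nN}\sum_{x'\in A}r(x|A\setminus\{x'\}).$$

**Proof of Theorem 3.** Fix $x_1,\dots,x_N$ in general position. Let $T$ and $\Delta$ come from their frame, and put $y_i=T^{-1}(x_i)$. By (13), these points satisfy the hypothesis of Lemma 8(1).

For a uniformly random permutation of the $N$ points, consider the factor $p_t(y_i|\cdot)$ contributed by $y_i$, where $t$ is its position. Let $s_i$ be the mean of this factor, divided by $\Delta$. Jensen's inequality, Lemma 7, Lemma 8(1) and the affine invariance of $\mathcal F$ give
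$$\sum_i\ln s_i\ge\sup_{f\in\mathcal F}\sum_i\ln f(x_i)-\mathrm{Sh}_N(\mathcal H).$$
By (1) and Lemma 8(2), it is now enough to show that $\sum_i\rho_i\le C\ln N$, where $\rho_i=\ln\big(s_i/q(x_i|x_{-i})\big)$.

Let $j$ be a frame point attaining $G=\max_i\ln(\Delta/\Delta_{x_{-i}})\ge0$, and put $L=\ln(k2^de^bN^{2d+2})$. Lemmas 7 and 8 give $s_i\le e^bN^{2d}/\Delta$. The three parts of $q$ then give three bounds.

- If $x_i$ is not in the frame, then $s(x_i|x_{-i})=s_i$. So $\rho_i\le-\ln(1-2/N)\le4/N$.
- For every $i$, (13) gives $r(x_i|x_{-i})\ge e^{-dG}/(k2^d\Delta)$. So $\rho_i\le L+dG$.
- Suppose $i\ne j$ and $x_i$ is not in the frame of $x_{-j}$. Deleting $x_i$ from $x_{-j}$ then preserves that frame. By (13), the component that omits $x_j$ has density $e^G/(k2^d\Delta)$ at $x_i$. So $\rho_i\le L-G$.

If $G\le2L$, the first two bounds give $\sum_i\rho_i\le4+k(2d+1)L\le C\ln N$.

If $G>2L$, the third bound gives $\rho_i\le-G/2$ for all but $k+1$ indices, and the second gives $\rho_i\le kG$ for the rest. The sum is then negative for large $N$. $\square$

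## Appendix D. Proof of Theorem 2

Besides (11), we use three published results.

* **(a)** [KS16] For large $n$, the minimax risk over $\mathcal L_d$ in the loss $\int(\sqrt f-\sqrt q)^2$ is at least $cn^{-4/5}$ if $d=1$, and at least $cn^{-2/(d+1)}$ if $d\ge2$.
* **(b)** [KS16] For some $\eta\in(0,1)$ and all small $\delta$, the Hellinger bracketing entropy of $\mathcal L_d^\eta$ at scale $\delta$ is at most $C\delta^{-1/2}$ if $d=1$, and at most $C\delta^{-1}\ln^{3/2}(1/\delta)$ if $d=2$.
* **(c)** [Bro76; VW96, Section 2.7] For $d\ge2$ and $\gamma>0$, there is a family of at most $\exp(C\gamma^{-(d-1)/2})$ subsets of the unit cube with the following property. Every convex subset of the cube lies in a member whose volume exceeds its own by at most $\gamma$.

KL divergence dominates the loss in (a), which proves the lower bounds. For the upper bounds, by Theorem 3 it is enough to show that
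$$\mathrm{Sh}_N(\mathcal L_d^\eta)\lesssim\begin{cases}N^{1/5},&d=1,\\ N^{(d-1)/(d+1)}\ln N,&d=2,3,\\ N^{(d-1)/(d+1)},&d\ge4.\end{cases}\tag{14}$$

Fix a weight function $m\ge0$, and let $\|w\|^2=\int w^2m$. An *upper $\delta$-cover* of a class $\mathcal W$ of nonnegative functions of finite norm is a set that contains, for each $w\in\mathcal W$, some $u\ge w$ with $\|u-w\|\le\delta$.

**Lemma 9.** *Let $X_1,\dots,X_N$ have conditional densities $p_t$ given the past. Let $\omega_t\ge0$ be functions determined by the past, with $\omega_t^2p_t\le\theta m$ for a constant $\theta$. Put*
$$Z(w)=\sum_{t=1}^N\Big(\omega_t(X_t)w(X_t)-\int\omega_twp_t\Big).$$
*Let $\delta_j=2^{-j}\delta_0$, and let $U_j$ be upper $\delta_j$-covers of $\mathcal W$ with $|U_0|=1$ and $\ln|U_j|\le H_j$. For each $J\ge0$ there is a finite upper $\delta_J$-cover $U$, made of pointwise minima of members of the $U_j$, such that*
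$$\mathbb E\max_{u\in U}Z(u)\le6\sqrt{N\theta}\,\sum_{j=1}^J\delta_j\sqrt{H_j}.$$

*Proof.* For $w\in\mathcal W$, let $u_j$ be the minimum of its approximants in $U_0,\dots,U_j$. Let $U$ be the set of all resulting $u_J$. The increment $v_j=u_{j-1}-u_j$ is nonnegative, has norm at most $\delta_{j-1}$, and ranges over at most $e^{H_1+\dots+H_j}$ functions.

For $\xi\ge0$ and $\lambda\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ gives $\mathbb Ee^{-\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2\mathbb E\xi^2/2}$. Applying this conditionally at each step, we get $\mathbb Ee^{-\lambda Z(v_j)}\le e^{\lambda^2N\theta\delta_{j-1}^2/2}$. The usual maximal inequality then gives
$$\mathbb E\max_{v_j}\big(-Z(v_j)\big)\le\delta_{j-1}\sqrt{2N\theta}\,\sum_{l=1}^j\sqrt{H_l}.$$
Now sum over $j$, using $Z(u_J)=Z(u_0)-\sum_jZ(v_j)$, $\mathbb EZ(u_0)=0$ and $\sum_{j\ge l}\delta_{j-1}\le4\delta_l$. $\square$

For a class $\mathcal C\subset\mathcal L_d^\eta$, draw $X^N$ from the conditional densities of Lemma 7. Then $p_t\le F$, and almost surely
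$$\mathrm{Sh}_N(\mathcal C)=\sup_{f\in\mathcal C}\sum_t\ln\frac{f(X_t)}{p_t(X_t)}.\tag{15}$$

**The case $d\le2$.** Let $H(\delta)$ be the bound in (b). Split $\mathcal L_d^\eta$ into at most $e^{H(\delta_0)}$ classes $\mathcal C$ according to their $\delta_0$-bracket. For each class, apply Lemma 9 to $\mathcal W=\{\sqrt f:f\in\mathcal C\}$ with $m=\theta=1$ and $\omega_t=p_t^{-1/2}1\{p_t>0\}$.

If $u\ge\sqrt f$ and $\|u-\sqrt f\|\le\delta_J$, then $\int\omega_tup_t\le\|u\|\le1+\delta_J$. Since $\ln x\le2(\sqrt x-1)$, the sum in (15) is at most $2Z(u)+2N\delta_J$. Take expectations, let $J\to\infty$, and add up the Shtarkov integrals of the classes:
$$\mathrm{Sh}_N(\mathcal L_d^\eta)\le H(\delta_0)+12\sqrt N\sum_{j\ge1}\delta_j\sqrt{H(\delta_j)}.$$
The choices $\delta_0=N^{-2/5}$ for $d=1$ and $\delta_0=N^{-1/3}\sqrt{\ln N}$ for $d=2$ give (14).

**The case $d\ge3$.** Take $\mathcal C=\mathcal L_d^\eta$ and $m=\sqrt F$, and let $\mathcal W$ be the class of indicators of open convex sets.

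This class has upper $\delta$-covers made of indicators, of log-cardinality at most $C\delta^{-(d-1)}$. To see this, tile $\mathbb R^d$ by unit cubes and let $m_l$ be the supremum of $m$ on the $l$-th cube. Apply (c) on that cube with
$$\gamma_l=\delta^2m_l^{-1/2}\Big/\sum_{l'}m_{l'}^{1/2},$$
using the whole cube when $\gamma_l\ge1$. Then $\sum_lm_l\gamma_l=\delta^2$. Since $m$ decays exponentially, $\sum_l\gamma_l^{-(d-1)/2}\le C\delta^{-(d-1)}$. We take $U_0=\{1\}$ and $\delta_0^2=\int m$.

Next we decompose the log-likelihood ratio into level sets. We have
$$\ln\frac f{p_t}\le2\ln\frac{f+p_t}{2p_t},\qquad\int p_t\ln\frac{f+p_t}{2p_t}\le0,\qquad\ln\frac{f+p_t}{p_t}=\int_0^{e^b}\frac{1\{f>v\}}{v+p_t}\,dv .$$
Let $Z_v$ be the process of Lemma 9 with weights $\omega_t=v/(v+p_t)$. The three relations give
$$\sum_t\ln\frac{f(X_t)}{p_t(X_t)}\le2\int_0^{e^b}Z_v\big(1\{f>v\}\big)\frac{dv}v,\tag{16}$$
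and each set $\{f>v\}$ is open and convex.

Since $\omega_t^2p_t\le\omega_tp_t\le\sqrt{vp_t}\le\sqrt v\,m$, Lemma 9 applies with $\theta=\sqrt v$. The same inequalities show that $Z_v(w)\le Z_v(u)+N\theta\|u-w\|^2$ for indicators $u\ge w$. So $Z_v$ is bounded on $\mathcal W$ by the variable $Y_v=\max_{u\in U}Z_v(u)+N\theta\delta_J^2$. This variable is nonnegative because $0\in\mathcal W$, and
$$\mathbb EY_v\le N\theta\delta_J^2+C\sqrt{N\theta}\,\sum_{j=1}^J\delta_j^{-(d-3)/2}.$$
Choose the least $J\ge0$ with $\delta_J\le(N\theta)^{-1/(d+1)}$. For $d\ge4$ the sum is geometric, and
$$\mathbb EY_v\le C\,(N\sqrt v)^{(d-1)/(d+1)}.$$
For $d=3$ the sum equals $J\le C\ln N$, so the same bound holds with an extra factor $\ln N$. The bound is integrable against $dv/v$ on $(0,e^b)$. Taking expectations in (15) and (16) now proves (14). $\square$

## Appendix E. Open questions

- Is the factor $\ln n$ in Theorem 2 necessary for $d=2$ or $d=3$?
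- What is the order of $R_n(\mathcal G_d)-R_n^\circ(\mathcal G_d)$? What is the smallest $n$ for which $R_n(\mathcal G_d)$ is finite?
- The estimator (3) has a closed form, but the one in Appendix C requires Shtarkov integrals. Can the rates of Theorem 2 be attained in polynomial time?
- Our bounds hold in expectation, and they offset losses on some samples by gains on others. Which of them have high-probability versions?

## References

[ABH+20] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 2020.

[AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[Bar87] A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.

[BBS17] Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.

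[Bro76] E. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

[BS21] R. F. Barber, R. Samworth. Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli*, 2021.

[CL01] N. Cesa-Bianchi, G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 2001.

[DSS11] L. Dümbgen, R. Samworth, D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Ann. Statist.*, 2011.

[FP21] M. Feder, Y. Polyanskiy. Sequential prediction under log-loss and misspecification. *COLT*, 2021.

[FW02] J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.

[GK11] P. Grünwald, W. Kotłowski. Bounds on individual risk for log-loss predictors. *COLT* (open problem), 2011.

[HZC23] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588.

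[JPR25] Z. Jia, Y. Polyanskiy, A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. *COLT*, 2025.

[KDR19] G. Kur, Y. Dagan, A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

[KS16] A. K. H. Kim, R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

[LB04] F. Liang, A. Barron. Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inf. Theory*, 2004.

[MG22] J. Mourtada, S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

[Sht87] Yu. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.

[vdG00] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

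[VF26] S. Vituri, M. Feder. Misspecified universal learning. arXiv:2605.10282.

[VW96] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[YB99] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
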